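# Precision and Sample Complexity of Learning with Binary Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron with binary weights is usually trained by giving each synapse a hidden state with many levels. We determine how the number $M$ of these levels trades off against the number of examples needed to learn a binary perceptron with $N$ inputs. It has been known since 1998 that order $\sqrt N$ levels allow learning from $O(N)$ examples and that two levels do not. We prove that every local learning rule needs $\Omega(\max\{N,N^{3/2}/M\})$ examples, so that for such rules $\sqrt N$ is the true threshold. The rule may be randomized, may change over time, and may depend arbitrarily on the history of the neuron's activations and labels. The bound is tight up to constants when $M$ is at least a fixed power of $N$, and up to a factor $N^{o(1)}$ when $M/\log N\to\infty$. Slightly below $\log N$ levels, the sample complexity rises to $N^2$, up to logarithmic factors. The main step is a decoupling theorem: although error feedback couples all the synapses, a typical synapse evolves as if it had no influence on the rest of the neuron for nearly $N^2$ examples.

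## 1 Introduction

Binary weights are studied in two fields. In neuroscience, they model synapses that switch between a few stable strengths. In machine learning, they reduce the cost of storing and evaluating a network. Both fields train them in the same way: each weight has a hidden variable that accumulates evidence, and only the sign of that variable is used for prediction (Baldassi et al., 2007; Courbariaux et al., 2015). Learning therefore takes much more precision than the final model retains.

The simplest setting in which to measure this precision is a perceptron with $N$ binary weights that learns from a teacher of the same form. Kinzel and Urbanczik (1998) showed that on-line learning with two states per weight fails to reach a non-vanishing overlap with the teacher, while Hebbian learning succeeds with order $\sqrt N$ states. One example shifts the statistics seen by one synapse by about $1/\sqrt N$, which makes this scale plausible. However, a learning rule can follow a schedule, and it can react to its own errors, which depend on all the synapses together. *Can these resources replace precision, and if so, at what cost in data?*

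We answer this question for all local rules, in which a synapse sees its own input and any function of the neuron's past activations and labels. We show that: (a) with $M$ states per synapse, the overlap after $n$ examples is $O((Mn)^{1/3}/\sqrt N)$, so learning from $O(N)$ examples requires $\Omega(\sqrt N)$ states; (b) a rule with a schedule and no error feedback attains the resulting sample bound, up to lower-order factors, as soon as $M\gg\log N$; (c) with slightly fewer than $\log N$ states, no rule does substantially better than probing the teacher with random weights. The sample complexity is as follows.

| States per synapse | Examples needed for a fixed overlap |
|---|---|
| $M\le \log N/(3\log\log N)$ | $N^2$, up to logarithmic factors |
| $M/\log N\to\infty$ and $M\le\sqrt N$ | $N^{3/2+o(1)}/M$ |
| $N^\delta\le M\le \sqrt N$, for fixed $\delta>0$ | $\Theta(N^{3/2}/M)$ |
| $M\ge\sqrt N$ | $\Theta(N)$ |

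We also treat mini-batches. When $M\ge N^\delta$, exact computation within batches of size $k$ is worth a factor $\sqrt k$ in the number of states.

### 1.1 Related work

The closest work on our question is that of Kinzel and Urbanczik (1998). Baldassi et al. (2007) designed error-driven rules with hidden states and found numerically, for a storage task, that the best number of states grows roughly like $\sqrt N$. Baldassi (2009) gave a mean-field analysis of such rules in the teacher–student setting. Li et al. (2017) compared training with and without high-precision latent weights. These later works study particular algorithms. To our knowledge, no lower bound was known for general error-driven rules in the range between two and $\sqrt N$ states.

A separate literature bounds the memory of finite-state synapses (Fusi and Abbott, 2007; Lahiri and Ganguli, 2013; Benna and Fusi, 2016). There, a synapse follows a fixed rule and receives plasticity events that do not depend on the neuron's performance. We drop both assumptions and measure learning of a teacher.

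A synapse in isolation faces the *coin problem*: finding the sign of a small bias with finite memory. Hellman and Cover (1970) solved it for time-invariant machines, and Cover (1969) showed that time-varying machines are much stronger. Brody and Verbin (2010), Steinberger (2013) and Braverman et al. (2020) proved bounds for finite samples. Braverman, Garg and Zamir (2021) located the transition between logarithmically and polynomially many states at bias $n^{-1/3}$. The exponent $1/3$ is theirs, as is the idea of recursive amplification without a stack. Section 4 proves the weighted and batched versions that we need, with explicit dependence on $M$. Our pairwise-distance potential is related to the weight lemma of Braverman et al. (2014).

Our main contribution is the passage from one synapse to a neuron with feedback (Section 5). It follows the intuition of the cavity method (Mézard, 1989), and uses the idea of reducing correlations by revealing a random set of variables (Montanari, 2008; Raghavendra and Tan, 2012).

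## 2 Preliminaries

The teacher $\theta$ and the inputs $x_1,x_2,\dots$ are independent and uniform on $\{\pm1\}^N$. The teacher's field is $f_t=\theta\cdot x_t$. The label is $y_t=1$ if $f_t\ge0$, and $y_t=-1$ otherwise. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

### 2.1 Local rules

Synapse $i$ has a state $s_{i,t}$ in a finite set $\mathcal S_t$ and a weight $w_{i,t}\in\{\pm1\}$. The neuron's **activation** and **history** are
$$h_t=\sum_i w_{i,t-1}x_{i,t},\qquad \Pi_t=(h_1,y_1,\dots,h_t,y_t).$$
A deterministic **local rule** consists of initial states and arbitrary maps $\phi_{i,t},\omega_{i,t}$, with
$$s_{i,t}=\phi_{i,t}(s_{i,t-1},x_{i,t},\Pi_t),\qquad w_{i,t}=\omega_{i,t}(s_{i,t},\Pi_t).$$
A randomized rule is a deterministic rule drawn independently of the teacher and the inputs. This covers both shared and private randomness.

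The rule has **$M$ states and batch size $k$** if $|\mathcal S_t|\le M$ whenever $t$ is a multiple of $k$. The on-line case is $k=1$. Storing the history is free. We assume $M\ge2$ and $1\le k\le N$.

Performance is measured by the **overlap** $\rho_t=w_t\cdot\theta/N$. For large $N$, overlap $\rho$ corresponds to test error $\arccos(\rho)/\pi+o(1)$. We fix a target $\rho_\star\in(0,1)$, and let $n^*(N,M,k)$ be the least $n$ for which some local rule has $\mathbb E\rho_n\ge\rho_\star$.

### 2.2 Programs and their sensitivity

An **$(M,k)$-program** of length $n$ starts in a fixed state and reads signs $\xi_1,\dots,\xi_n$ in order. It updates its state by time-dependent maps, and outputs a function $B\in\{\pm1\}$ of its final state. Its state sets are finite and have size at most $M$ at multiples of $k$. A randomized program is a mixture of such programs.

For a nonnegative vector $\beta$ of any length, define
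$$\Gamma(\beta)=\max_B\ \sum_t\beta_t\,\mathbb E[B\,\xi_t].$$
The maximum is over $(M,k)$-programs of that length, and the $\xi_t$ are independent fair signs. Randomization does not increase it.

## 3 The trade-off between states and examples

**Theorem 3.1 (Sample complexity, Appendix A.6).** *Let*
$$\bar n=\max\Big\{N,\ \frac{N^{3/2}}{M\sqrt k}\Big\}.$$
*There are constants $c,C,N_0$, depending only on $\rho_\star$, such that the following hold for $N\ge N_0$.*

1. *For all $M$ and $k$, we have $n^*\ge c\,\bar n$.*
2. *If $M\ge C\ell N^{1/\ell}$ for an integer $\ell\ge1$, then $n^*\le C\,128^{\ell}\,\bar n$.*
3. *We always have $n^*\le CN^2$. If $k=1$ and $M\le\log N/(3\log\log N)$, then $n^*\ge cN^2/\log^8N$.*

For $M\ge N^\delta$, taking $\ell=\lceil2/\delta\rceil$ gives $n^*=\Theta(\bar n)$. For $M=a\log N$ with $a\to\infty$, taking $\ell=\lceil2\log N/\log a\rceil$ gives $n^*=N^{o(1)}\bar n$. This yields the table above.

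**Remark 3.2 (The role of feedback).** The rule in part 2 uses only the Hebbian signal $x_{i,t}y_t$ and the time. Thus, when $M\ge N^\delta$, error feedback saves at most a constant factor in reaching a fixed overlap.

## 4 A synapse in isolation

We first bound the sensitivity of a program to its inputs.

**Proposition 4.1 (Cube-root law, Appendix A.1).** *For every $\beta\in[0,\infty)^n$,*
$$\Gamma(\beta)\le\min\big\{\|\beta\|_2,\ 2(M\sqrt k)^{1/3}\|\beta\|_3\big\}.$$
*If $k=1$, then also $\Gamma(\beta)\le\|\beta\|_\infty\,(C\log(n+1))^M$.*

Inside a neuron, the bias of a synapse's input, given the activation and the label, depends on the current weight of that synapse. We therefore need to allow biases that depend on the state.

**Proposition 4.2 (State-dependent biases, Appendix A.2).** *Run an $(M,k)$-program under two input laws, denoted $+$ and $-$. Suppose that, given the past, input $t$ has mean $a_t^\pm(s)$, where $s$ is the current state and $|a^\pm_t(s)|\le\beta_t\le1/2$. Then*
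$$|\mathbb E^+B-\mathbb E^-B|\le4\,\Gamma(\beta).$$

The cube-root law is nearly attained by nested counters. An outer counter need not store its value while an inner one runs, because the schedule can reserve a separate time slot for each value. The numbers of states then add, while the gains multiply.

**Proposition 4.3 (Amplification, Appendix A.3).** *There is $C=C(\rho_\star)$ with the following property. Let $G\ge1$, let $\ell\ge1$ be an integer, and let $M\ge C\ell G^{1/\ell}$. Then there is a randomized $(M,1)$-program of length at most*
$$C\,128^\ell\max\{G^2,G^3/M\}$$
*such that $\mathbb E[\vartheta B]\ge\rho_\star$ whenever its inputs are i.i.d. with mean $\vartheta\gamma$, where $\vartheta\in\{\pm1\}$ and $\gamma\ge1/G$.*

## 5 Decoupling of the synapses

The bounds above do not apply directly to a neuron. Synapse $i$ affects the activation, which affects every other synapse and hence the future feedback to $i$. Fixing all the other inputs does not help, since the activation then reveals $x_{i,t}$ and the history becomes an unlimited memory for it. Instead, we reveal a constant fraction of the synapses and compare the true process with one in which $i$ has no effect on what is revealed.

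Fix a deterministic rule and a horizon $1\le n\le N^2$, and let $N$ be large. Relabel the synapses by an independent uniform permutation, which we include in every $\sigma$-field. Put
$$u_{j,t}=\theta_jw_{j,t},\qquad z_{j,t}=w_{j,t-1}x_{j,t},\qquad q_t=\lfloor f_t/4\rfloor.$$
The vector $z_t$ is uniform and independent of the teacher and the past. Moreover,
$$h_t=\sum_jz_{j,t},\qquad f_t=\sum_ju_{j,t-1}z_{j,t},$$
and $q_t$ determines $y_t$.

Let $\mathcal F_{j,t}$ be generated by $\theta_1,\dots,\theta_j$ and by $(z_{1,s},\dots,z_{j,s},h_s,q_s)$ for $s\le t$. It determines the states and weights of the first $j$ synapses up to time $t$. With $m=\lfloor N/4\rfloor$, define an estimate of the overlap and a stopping time by
$$\hat\rho_t=\frac1m\sum_{j\le m}u_{j,t},\qquad \tau=n\wedge\min\{t\ge0:|\hat\rho_t|\ge1/2\}.$$

Now fix $i\in\{m+1,\dots,2m\}$ and let $L=N-i+1>N/2$. The **environment** of synapse $i$ is the data generating $\mathcal F_{i-1,\tau}$. The contributions of the unrevealed synapses to the two fields are
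$$h'_t=\sum_{j\ge i}z_{j,t},\qquad f'_t=\sum_{j\ge i}u_{j,t-1}z_{j,t}.$$
The environment determines $h'_t$. It confines $f'_t$ to four consecutive integers, two of which have the parity of $L$. Let $g_t$ be the midpoint of those two, so that $f'_t=g_t\pm1$. Let $W_t$ be the event $\max\{|h'_t|,|g_t|\}\le5\sqrt{N\log N}$, and for $t\le\tau$ set
$$\mu_t(u)=\mathbf 1_{W_t}\,\frac{h'_t+u\,g_t}{L(1+u\hat\rho_{t-1})},\qquad u\in\{\pm1\}.\tag{1}$$

Let $P_i$ be the true law of the data generating $\mathcal F_{i,\tau}$. The **decoupled law** $Q_i$ has the same initial distribution, and at each time $t\le\tau$ it proceeds as follows.

1. Draw $(z_{1,t},\dots,z_{i-1,t},h_t,q_t)$ from its true conditional law given $\mathcal F_{i-1,t-1}$.
2. Draw the sign $z_{i,t}$ with mean $\mu_t(u_{i,t-1})$, and update synapse $i$ by the rule.

Under $Q_i$ the environment has its true distribution, but it evolves without reference to synapse $i$.

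**Proposition 5.1 (Decoupling, Appendix A.4).** *For every deterministic local rule, with any number of states,*
$$\frac1m\sum_{i=m+1}^{2m}\mathrm{KL}(P_i\,\|\,Q_i)\le\frac{C\,n\log^7N}{N^2}.$$

The reason is that the unrevealed synapses affect the law of the next feedback only through their overlap and a parity. The uncertainty in each changes that law by a relative amount of about $N^{-1/2}$, which costs about $1/N$ in divergence. Revealing the synapses one at a time divides this cost among $m$ orthogonal martingale increments.

Together with Section 4, this bounds the whole learning curve.

**Corollary 5.2 (Learning curve, Appendix A.5).** *For every local rule, $N\ge2$ and $n\ge1$,*
$$\mathbb E|\rho_n|\le\frac{C\min\{\sqrt n,\ (M\sqrt k\,n)^{1/3}\}}{\sqrt N}.\tag{2}$$
*If $k=1$, then also*
$$\mathbb E|\rho_n|\le\frac{(C\log N)^{M+1}}{\sqrt N}+\frac{C\sqrt n\,\log^4N}{N}.\tag{3}$$

## 6 Connection with low-precision training

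For any loss that is a function of $(h_t,y_t)$, the straight-through gradient of weight $i$ is $x_{i,t}$ times a function of $(h_t,y_t)$, possibly gated by the latent weight. Every coordinate-wise optimizer applied to these gradients is therefore a local rule. This includes momentum, stochastic rounding, clipping of latent weights, and learning rates adapted to the training loss. Here $\log_2M$ counts all the bits kept per weight between updates, including those of the optimizer.

**Corollary 6.1 (Bits per weight).** *A local rule with batch size $k$ that reaches a fixed overlap from $O(N)$ examples keeps at least $\frac12\log_2(N/k)-O(1)$ bits per weight. For $k\le N^{1-\delta}$ with fixed $\delta>0$, this number of bits suffices.*

This follows from parts 1 and 2 of Theorem 3.1. Below this precision, removing $j$ bits multiplies the sample complexity by $\Theta(2^j)$, as long as $M$ remains at least a fixed power of $N$.

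## 7 Discussion and conclusion

We have shown that the $\sqrt N$ hidden states used by Hebbian learning are necessary for any local rule that learns a binary perceptron from linearly many examples. Fewer states can be compensated for by proportionally more data, down to about $\log N$ states.

We do not locate the transition within the window between $\log N/\log\log N$ and $\log N$ states, and for subpolynomial $M$ our bounds are not tight up to constants. The proof also uses the fact that the weights entering the activation are $\pm1$. With other weights, the distribution of the activation itself carries information about the states. Finally, we treat one neuron with uniform inputs. Extending Proposition 5.1 to correlated inputs or to several layers remains open.

## Appendix A. Proofs of theorems

### A.1 Cube-root law (Proposition 4.1)

The bound $\|\beta\|_2$ follows from Cauchy–Schwarz, since $\mathbb E(\sum_t\beta_t\xi_t)^2=\|\beta\|_2^2$.

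For the second bound, split time into consecutive batches $I_1,I_2,\dots$ of size $k$, the last possibly shorter. Let $V_j$ be the conditional expectation of $B$ given the first $j$ batches. It is a function of the state after batch $j$. Let $p_j(s)$ be the probability that batch $j$ starts in state $s$. Let $d_j(s)$ be the increment $V_j-V_{j-1}$ from that state, which is a mean-zero function of the batch. With $\zeta_j=\sum_{t\in I_j}\beta_t\xi_t$,
$$\sum_t\beta_t\mathbb E[B\xi_t]=\sum_{j,s}p_j(s)\,\mathbb E[d_j(s)\zeta_j].\tag{4}$$

Orthogonality of martingale increments gives
$$\sum_{j,s}p_j(s)\,\mathbb E\,d_j(s)^2\le1.\tag{5}$$

Next, run an independent copy of the program, denoted by primes. Conditionally on the two states at the start of batch $j$, Jensen's inequality gives $\mathbb E|V_j-V'_j|\ge|V_{j-1}-V'_{j-1}|$. If both states equal $s$, the right side is zero and the left side is $\mathbb E|d_j(s)-d'_j(s)|\ge\mathbb E|d_j(s)|$. Taking expectations and summing over $j$,
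$$\sum_{j,s}p_j(s)^2\,\mathbb E|d_j(s)|\le\mathbb E|B-B'|\le1.\tag{6}$$

Write $p|d||\zeta|=(pd^2)^{1/3}(p^2|d|)^{1/3}(|\zeta|^3)^{1/3}$. Each batch has at most $M$ starting states. By Hölder's inequality, (5) and (6), the sum (4) is at most $(M\sum_j\mathbb E|\zeta_j|^3)^{1/3}$. The claim follows from
$$\mathbb E|\zeta_j|^3\le(\mathbb E\zeta_j^4)^{3/4}\le3^{3/4}\Big(\sum_{t\in I_j}\beta_t^2\Big)^{3/2}\le3^{3/4}\sqrt k\sum_{t\in I_j}\beta_t^3.$$

The last bound is the level-one case of the Fourier bound of Chattopadhyay et al. (2018): an ordered read-once branching program of width $M$ and length $n$ satisfies
$$\sum_t|\mathbb E[B\xi_t]|\le(C\log(n+1))^M.$$
We use it only for (3) and for the lower bound in part 3 of Theorem 3.1. ∎

### A.2 State-dependent biases (Proposition 4.2)

For $\lambda\in[0,1]$, let $a_t^\lambda=(1-\lambda)a_t^-+\lambda a_t^+$, and let $K_t^\lambda$ be the resulting transition matrix of the state. It is affine in $\lambda$, with derivative $\dot K_t$. The expectation $\mathbb E^\lambda B$ is linear in each of the matrices $K_t^\lambda$.

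Define a randomized program $B_\lambda$ on fair signs as follows. In state $s$, on reading $\xi_t$, it draws a sign with mean
$$a^\lambda_t(s)+\xi_t\,\frac{a_t^+(s)-a_t^-(s)}{4\beta_t}\in[-1,1]$$
and feeds it to the original program. We read the fraction as zero if $\beta_t=0$. Making all these draws in advance shows that $B_\lambda$ is a mixture of $(M,k)$-programs.

Given $\xi_t$, its transition matrix is $K^\lambda_t+\xi_t\dot K_t/(4\beta_t)$. The product rule therefore gives
$$\frac{d}{d\lambda}\mathbb E^\lambda B=4\sum_t\beta_t\,\mathbb E[B_\lambda\xi_t].$$
The class of programs is closed under negating the output, so this has absolute value at most $4\Gamma(\beta)$. Integrating over $\lambda$ proves the claim. ∎

### A.3 Amplification (Proposition 4.3)

The construction is symmetric under a change of sign, so assume $\vartheta=1$.

**Counters.** A $(b,K)$-counter starts at $0$, adds its inputs, is absorbed at $\pm b$, and runs for $Kb^2$ steps. It outputs the sign of its position if it has been absorbed, and a fair sign otherwise.

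Suppose its inputs have mean $\gamma\in(0,1)$. A path absorbed at $b$ is $((1+\gamma)/(1-\gamma))^b$ times as likely as its reflection. The sign at absorption is thus independent of the absorption time, and has mean $\tanh(b\operatorname{artanh}\gamma)$. By Wald's identity, the mean absorption time is
$$b\tanh(b\operatorname{artanh}\gamma)/\gamma\le b^2.$$
Markov's inequality shows that the output has mean at least
$$(1-1/K)\tanh(b\gamma).\tag{7}$$
This also holds for $\gamma=1$. For $K=2$, it is at least $\frac13\min\{1,b\gamma\}$.

**Nesting.** Given a program with $S$ states and length $T$, we can feed independent copies of its output to a $(b,K)$-counter using $S+2b+1$ states and length at most $Kb^3T$.

To do so, take the disjoint union of the two state sets. Round $j=0,\dots,Kb^2-1$ has one slot of length $T$ for each integer $v\in(-b,b)$ with $v\equiv j\pmod 2$. There are at most $b$ such slots. If the counter is at $v$ when slot $v$ begins, the program runs the inner program, obtains an output $B$, and moves to $v+B$. The time identifies $v$. Otherwise the program waits through the slot. A move changes the parity of the counter, so an unabsorbed counter moves exactly once per round, using fresh inputs.

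**Parameters.** Put
$$b_0=\min\{\lfloor M/8\rfloor,\lceil G\rceil\},\qquad X=\max\{1,G/b_0\},\qquad b=\lceil3X^{1/\ell}\rceil.$$
Then $3\le b\le4X^{1/\ell}$. Start with a $(b_0,2)$-counter and nest it successively in $\ell$ counters of type $(b,2)$. By (7) and induction, the output has mean at least
$$\tfrac13\min\{1,(b/3)^\ell b_0\gamma\}=\tfrac13.$$
One more nesting, with parameters depending only on $\rho_\star$, raises the mean to $\rho_\star$.

The number of states is at most $M/4+9\ell G^{1/\ell}+O_{\rho_\star}(1)$, which is at most $M$ if the constant in the hypothesis is large enough. The length is at most
$$C(2b^3)^\ell b_0^2\le C\,128^\ell X^3b_0^2\le C'\,128^\ell\max\{G^2,G^3/M\}.\qquad∎$$

### A.4 Decoupling (Proposition 5.1)

Write $\Lambda=\log N$. Fix $i$ and $t$, and work on the event $\{t\le\tau\}\in\mathcal F_{m,t-1}$. The notation $\mathbb E'$ denotes expectation multiplied by the indicator of this event. We drop time indices: $u_j,\rho,\hat\rho,\mathcal F_j$ refer to time $t-1$, and $z_j,h,q,h',f',g,W$ refer to time $t$. In particular, $|\hat\rho|<1/2$.

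Let $p$ be the conditional law of $(h,q)$ given $\mathcal F_N$ and $z_{<i}$. For $j\in\{i-1,i\}$, let $p_j=\mathbb E[p\mid\mathcal F_j,z_{<i}]$. Under both $P_i$ and $Q_i$, the vector $z_{<i}$ is uniform and independent of the past. By the chain rule, time $t$ contributes to $\mathrm{KL}(P_i\|Q_i)$ the sum of
$$D_{i,t}=\mathbb E'\,\mathrm{KL}(p_i\|p_{i-1})$$
and the expected divergence $D'_{i,t}$ between the two conditional laws of $z_i$.

**Step 1: exact conditional laws.** Define
$$r=\frac1L\sum_{j\ge i}u_j,\qquad L_\pm=\frac{L(1\pm r)}2,\qquad\chi=\prod_{j\ge i}u_j=(-1)^{L_-}.$$
Let $Z_\pm$ be the sum of the $z_j$ with $j\ge i$ and $u_j=\pm1$. Given $\mathcal F_N$ and $z_{<i}$, these are independent sums of $L_\pm$ fair signs. We have $h'=Z_++Z_-$ and $f'=Z_+-Z_-$, and hence
$$f'\equiv h'-2L_-\pmod4.$$
Exactly one of $g\pm1$ is congruent to $h'$ modulo 4. Call it $g+e$, so that $f'=g+e\chi$. The quantities $h',g,e$ are determined by $\mathcal F_{i-1}$, $z_{<i}$ and $(h,q)$.

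Let $\mathrm{Bin}_A(v)$ be the probability that $A$ fair signs sum to $v$. For every pair $(h,q)$ with $h\equiv N\pmod2$,
$$p(h,q)=\mathrm{Bin}_{L_+}\Big(\frac{h'+g+e\chi}2\Big)\,\mathrm{Bin}_{L_-}\Big(\frac{h'-g-e\chi}2\Big).\tag{8}$$
Both arguments have the correct parity for either value of $\chi$. By exchangeability within each of the two sums,
$$\mathbb E[z_i\mid\mathcal F_N,z_{<i},h,q]=\mu^*:=\frac{h'+u_if'}{L(1+u_ir)}.\tag{9}$$

**Step 2: rare events.** Conditionally on the process before relabeling, $r$ and $\hat\rho$ are means of samples drawn without replacement. Both samples have size at least $m\ge N/5$, and the population has mean $\rho$. Let
$$\mathcal A=\{|r-\hat\rho|\le20\sqrt{\Lambda/N}\}.$$
Hoeffding's inequalities and the variance of a sample mean give
$$\mathbb P(\mathcal A^c)\le4N^{-10},\qquad\mathbb P(W^c)\le4N^{-8},\qquad\mathbb E(\rho-\hat\rho)^2\le1/m.\tag{10}$$

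**Step 3: the input of synapse $i$.** On $\mathcal A\cap W$, comparing (1) with (9) gives $|\mu^*-\mu_t(u_i)|\le C\Lambda/N$. Everywhere, $|\mu^*|\le1$ and $|\mu_t(u_i)|\le1/2$.

The divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. The true mean of $z_i$ given $(\mathcal F_i,z_{<i},h,q)$ is a conditional expectation of $\mu^*$. Jensen's inequality and (10) therefore give
$$D'_{i,t}\le C\Lambda^2/N^2.\tag{11}$$

**Step 4: expansion of the feedback law.** For $|v|\le A/2$ with $v\equiv A\pmod 2$, Stirling's formula gives
$$\mathrm{Bin}_A(v)=\sqrt{\frac2{\pi A}}\exp\Big(-\frac{v^2}{2A}+O\Big(\frac1A+\frac{v^4}{A^3}\Big)\Big).$$
We now regard $W$ as a set of pairs $(h,q)$, determined by $\mathcal F_{i-1}$ and $z_{<i}$. On $\mathcal A$ we have $|r|\le3/4$. For pairs in $W$, equation (8) then gives
$$\log p(h,q)=\log\frac4{\pi L}+\psi\Big(r,\frac{h'}{\sqrt L},\frac{g+e\chi}{\sqrt L}\Big)+O(\Lambda^2/N),$$
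where
$$\psi(r,v,v')=-\tfrac12\log(1-r^2)-\frac{v^2-2rvv'+v'^2}{2(1-r^2)}.$$
In this range, all first and second derivatives of $\psi$ are $O(\Lambda)$. Expanding at $(\hat\rho,h'/\sqrt L,g/\sqrt L)$ and exponentiating,
$$p=p^\circ\Big(1+\alpha\,(r-\hat\rho)+\alpha'\frac{\chi}{\sqrt L}+O(\Lambda^3/N)\Big).\tag{12}$$
Here
$$p^\circ=\frac4{\pi L}\exp\psi\Big(\hat\rho,\frac{h'}{\sqrt L},\frac g{\sqrt L}\Big),\qquad|\alpha|,|\alpha'|\le C\Lambda.$$
The functions $p^\circ,\alpha,\alpha'$ of $(h,q)$ are determined by $\mathcal F_{i-1}$ and $z_{<i}$. Since $p^\circ\le(C/L)e^{-c(h'^2+g^2)/L}$, we have $\sum_Wp^\circ\le C$.

To remove the rare events, define a nonnegative vector
$$p^*=\begin{cases}\mathbf 1_W\,p&\text{on }\mathcal A,\\ \mathbf 1_W\,p^\circ(1+\alpha'\chi/\sqrt L)&\text{on }\mathcal A^c.\end{cases}$$
By (10), $\mathbb E'\|p-p^*\|_1\le CN^{-8}$. On $W$, the vector $p^*$ always satisfies (12) with $r-\hat\rho$ replaced by $\Delta=(r-\hat\rho)\mathbf 1_{\mathcal A}$. In particular, $p^*\ge p^\circ/2$ there.

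Let $p^*_j=\mathbb E[p^*\mid\mathcal F_j,z_{<i}]$. For an $\mathcal F_N$-measurable variable $Y$, write
$$\delta_iY=\mathbb E[Y\mid\mathcal F_i]-\mathbb E[Y\mid\mathcal F_{i-1}].$$
Conditioning also on $z_{<i}$ does not change these expectations.

The Hellinger distance $H(a,a')=\|\sqrt a-\sqrt{a'}\|_2$ satisfies $H^2\le\|a-a'\|_1$ and $H^2\le\sum(a-a')^2/(a+a')$. The second inequality gives
$$H^2(p^*_i,p^*_{i-1})\le C\Big(\Lambda^2(\delta_i\Delta)^2+\frac{\Lambda^2}N(\delta_i\chi)^2+\frac{\Lambda^6}{N^2}\Big).$$
The first gives $\mathbb E'H^2(p_j,p_j^*)\le CN^{-8}$. Also $\delta_i\hat\rho=0$, so $\mathbb E(\delta_i\Delta-\delta_ir)^2\le4\,\mathbb P(\mathcal A^c)$. By the triangle inequality,
$$\mathbb E'H^2(p_i,p_{i-1})\le C\Big(\Lambda^2\,\mathbb E(\delta_ir)^2+\frac{\Lambda^2}N\,\mathbb E(\delta_i\chi)^2+\frac{\Lambda^6}{N^2}\Big).\tag{13}$$

**Step 5: averaging over synapses.** Both $r$ and $\chi$ depend on $i$. However, $u_1,\dots,u_{i-1}$ are $\mathcal F_{i-1}$-measurable, so
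$$\delta_ir=\frac NL\,\delta_i\rho,\qquad|\delta_i\chi|=|\delta_i\bar\chi|,\qquad\text{where }\bar\chi=\prod_{j=1}^Nu_j.$$
The variables $\rho$ and $\bar\chi$ do not depend on $i$, and $(\mathcal F_j)_j$ is a filtration. Since $\hat\rho$ is $\mathcal F_m$-measurable, orthogonality gives
$$\sum_{i=m+1}^{2m}\mathbb E(\delta_i\rho)^2\le\mathbb E(\rho-\hat\rho)^2\le\frac1m,\qquad\sum_{i=m+1}^{2m}\mathbb E(\delta_i\bar\chi)^2\le1.$$
Substituting in (13),
$$\frac1m\sum_{i=m+1}^{2m}\mathbb E'H^2(p_i,p_{i-1})\le C\Lambda^6/N^2.\tag{14}$$

**Step 6: returning to divergence.** The pair $(h,q)$ lies in a fixed set of at most $(N+1)^2$ values. Let $\nu$ be the mixture that gives weight $1-N^{-3}$ to $p_{i-1}$ and weight $N^{-3}$ to the uniform law on that set. Since $p_{i-1}$ is the conditional mean of $p_i$,
$$\mathbb E'\mathrm{KL}(p_i\|\nu)=D_{i,t}+\mathbb E'\mathrm{KL}(p_{i-1}\|\nu)\ge D_{i,t}.$$
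For $R\ge1$ and $0\le x\le R$, we have the elementary inequality
$$x\log x-x+1\le C(1+\log R)(\sqrt x-1)^2.$$
Applying it to $p_i/\nu\le N^3(N+1)^2$ gives
$$D_{i,t}\le C\Lambda\,\mathbb E'H^2(p_i,\nu)\le C\Lambda\big(\mathbb E'H^2(p_i,p_{i-1})+N^{-3}\big).$$
Combining this with (11) and (14), and summing over $t\le n$, proves the proposition. ∎

### A.5 Learning curve (Corollary 5.2)

It suffices to treat deterministic rules. By enlarging $C$, we may assume that $N$ is large and $n\le N^2$.

Fix $i\in\{m+1,\dots,2m\}$. Under $Q_i$, the probability of a trajectory is a product of factors that involve only the environment, the prior of $\theta_i$, and the transition probabilities of the $z_{i,t}$. Hence $\theta_i$ is a fair sign independent of the environment. Given the environment and $\theta_i$, the $z_{i,t}$ still follow those transition probabilities.

Condition on the environment. Then $\tau$ and $\Pi_\tau$ are fixed, and $w_{i,\tau}$ is the output of an $(M,k)$-program reading $x_{i,1},\dots,x_{i,\tau}$. In a state with weight $w$, its next input has mean $w\,\mu_t(w\theta_i)$. This is bounded in absolute value by
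$$\beta_t=\mathbf 1_{W_t}\,\frac{2(|h'_t|+|g_t|)}L\le40\sqrt{\Lambda/N}\le\frac12.$$

Let $\kappa$ be the sign of $\hat\rho_\tau$, which the environment determines. Apply Proposition 4.2 to the two values of $\theta_i$, and then use Pinsker's inequality to return to $P_i$. This gives
$$\mathbb E[\kappa\,u_{i,\tau}]\le2\,\mathbb E\,\Gamma(\beta_1,\dots,\beta_\tau)+\sqrt{2\,\mathrm{KL}(P_i\|Q_i)}.\tag{15}$$
The expectation of $\Gamma$ is the same under both laws, because they agree on the environment.

Both $h'_t$ and $f'_t$ are sums of $L$ fair signs, so $\mathbb E\beta_t^2\le C/N$ and $\mathbb E\beta_t^3\le CN^{-3/2}$. By Proposition 4.1 and Jensen's inequality, $\mathbb E\Gamma\le\bar\Gamma$, where we may take
$$\bar\Gamma=\frac{C\min\{\sqrt n,(M\sqrt k\,n)^{1/3}\}}{\sqrt N},\qquad\text{or, if }k=1,\qquad\bar\Gamma=\frac{(C\Lambda)^{M+1}}{\sqrt N}.$$

Let $\tilde\rho_t=\frac1m\sum_{i=m+1}^{2m}u_{i,t}$. Averaging (15) over $i$ and using Proposition 5.1,
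$$\mathbb E[\kappa\tilde\rho_\tau]\le2\bar\Gamma+C\sqrt n\,\Lambda^4/N.$$
Hoeffding's inequality for sampling without replacement and a union bound over times give
$$\mathbb E\max_{t\le n}\big(|\hat\rho_t-\rho_t|+|\tilde\rho_t-\rho_t|\big)\le C\sqrt{\log(n+1)/N}.$$
Finally, $|\hat\rho_n|\le2|\hat\rho_\tau|=2\kappa\hat\rho_\tau$, since either $\tau=n$ or $|\hat\rho_\tau|\ge1/2$. Therefore
$$\mathbb E|\rho_n|\le C\Big(\bar\Gamma+\frac{\sqrt n\,\Lambda^4}N+\sqrt{\frac{\log(n+1)}N}\Big).$$
The second choice of $\bar\Gamma$ gives (3). For $n\le N^2$, each of the last two terms is at most $Cn^{1/3}/\sqrt N$, so the first choice gives (2). ∎

### A.6 Sample complexity (Theorem 3.1)

**Lower bounds.** Since $\mathbb E\rho_0=0$, we have $n^*\ge1$, and part 1 follows by solving (2) for $n$. If $M\le\log N/(3\log\log N)$, the first term of (3) is at most $N^{-1/6+o(1)}$. The second term must then be at least $\rho_\star/2$, which gives the lower bound in part 3.

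**Part 2.** Given $\theta$, the signs $x_{i,t}y_t$ are i.i.d. over $t$ with mean $\theta_i\gamma_N$, where
$$\gamma_N=2^{-(N-1)}\binom{N-1}{\lfloor(N-1)/2\rfloor}\ge\frac1{\sqrt{2N}}.$$
Each synapse reduces each batch of these signs to a single sign. For $k=1$ there is nothing to do. For $k\ge2$, it runs a $(\lfloor\sqrt{k/2}\rfloor,2)$-counter within the batch. By (7), the resulting signs are i.i.d. with mean $\theta_i\gamma$, where $\gamma\ge1/G$ for $G=13\sqrt{N/k}$.

The synapse feeds these signs to the program of Proposition 4.3, and takes its output as the final weight. Only the state of that program is kept between batches. Then $\mathbb E\rho_n\ge\rho_\star$, with
$$n\le Ck\,128^\ell\max\{G^2,G^3/M\}\le C'\,128^\ell\,\bar n.$$

**Upper bound in part 3.** Draw $w_0,\dots,w_{n-1}$ independently and uniformly as part of the rule, and set
$$w_{i,n}=\operatorname{sign}\sum_{t\le n}y_th_tw_{i,t-1}.$$
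This is a function of the history and the rule's randomness. Given $\theta$, the summands are i.i.d. with mean $\theta_i\gamma_N$ and second moment $N$. By Chebyshev's inequality, each weight is wrong with probability at most $2N^2/n$. Hence $\mathbb E\rho_n\ge1-4N^2/n$. ∎

## Appendix B. Q&A

**Would a bound on total memory give the same result?** No. A learner with unrestricted access to $O(N)$ bits can keep Hebbian counters for $N/\log N$ coordinates at a time. It reaches any fixed overlap with $O(N\log N)$ examples. The polynomial cost comes from locality.

**Why does the proof reveal $\lfloor f_t/4\rfloor$ rather than $f_t$?** The difference $h_t-f_t$ modulo 4 determines the parity of the number of wrong weights. Revealing it would let a synapse send one bit per example by flipping its weight. Rounding retains the label and reduces this signal to the term $\alpha'\chi/\sqrt L$ in (12).

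**How can a synapse learn with far fewer than $\sqrt N$ states, given the bound of Hellman and Cover?** That bound concerns a time-invariant machine. The rule of Proposition 4.3 depends on a precise shared clock. We do not propose it as a biological mechanism. It shows that the lower bound, which allows such clocks, cannot be substantially improved.
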